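# A Short Proof of the Output-Size Bound for Approximate Multiparametric Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bemporad and Filippi approximate the solution of a jointly convex multiparametric program by recursively splitting a simplex of parameters. We give a short, self-contained proof of their main result: with an exact convex programming oracle, a run that stops with $L$ simplices solves at most $2L-1$ convex programs and returns a feasible solution within the prescribed tolerance. An example shows that the restriction to runs that stop cannot be removed. We also prove that the algorithm stops for every positive tolerance if, on the initial simplex, optimizers exist and the value function is Lipschitz.

**Keywords:** multiparametric programming, convex programming, simplicial subdivision, output-polynomial algorithms

## 1. Introduction

A multiparametric program is a family of optimization problems indexed by a parameter vector. When a solution is known as an explicit function of that vector, optimization can be replaced by function evaluation, as in explicit model predictive control [2]. For general convex programs one usually has to settle for an approximate function.

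Fiacco ([3], Chapter 9) obtained approximations by interpolating optimizers along a segment. Filippi [4] used recursively split simplices for linear programs. Bemporad and Filippi [1] treated jointly convex programs, splitting each simplex where the affine interpolant of the value function is least accurate. Their main result ([1], Lemma 4.2 and Theorem 4.1) is that a description with $L$ simplices costs $O(L)$ convex programs. Their proof bounds the size of a search tree: a largest tree with $L$ leaves is binary, by contradiction, and binary trees are then counted by induction. Malyuta et al. ([8], Lemma 3) use the same binary tree formula for a related bisection method.

Termination is not proved in [1]. For one parameter the splitting rule is the chord rule analyzed by Rote [11]. Convergence is also known for other rules, such as longest-edge bisection under an overlap condition [7] and $\omega$-subdivision in global optimization [6].

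In this paper we prove the result of [1] from two observations: (i) the split point is not a vertex, so every split creates at least two simplices; (ii) a run with $s$ splits and $L$ returned simplices creates exactly $s+L-1$ new simplices. Hence $s\le L-1$. No extremal problem on trees is needed, and the proof does not invoke convexity of the value function. We also prove two facts that [1] asserts without argument, namely (i) and the partition property.

The original proof is already elementary, so the gain is one of economy. The double count in (ii) is folklore, the subdivision is the classical radial one [5], and Section 3 condenses arguments of [1]. Section 5, on termination, is not needed for the main theorem. We have not met its results in the literature.

## 2. Multiparametric convex programming

We study the problem

$$(CP_\theta)\qquad \min_x\ \{f(x,\theta):(x,\theta)\in C\},$$

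with variables $x\in\mathbb R^n$ and parameters $\theta\in\mathbb R^m$, where

$$C\triangleq\{(x,\theta): g_i(x,\theta)\le 0\ \ (i=1,\dots,p),\ \ Ax+B\theta+d=0\}.$$

There are $q$ equality constraints. The real-valued functions $f$ and $g_i$ are jointly convex, so $C$ is convex.

**Definition 2.1.** The *value function* is $V^*(\theta)\triangleq\inf_x\{f(x,\theta):(x,\theta)\in C\}$. A pair $(x,\theta)\in C$ is *optimal* if $f(x,\theta)=V^*(\theta)$.

We use the computational model of [1]. An oracle returns an exact optimizer of every convex program submitted to it, breaking ties arbitrarily, and running time is the time spent in the oracle. A program with $\alpha$ variables, $\beta$ nonlinear constraints and $\delta$ affine constraints costs $\mathbf{cp}[\alpha,\beta,\delta]$. As usual (see, e.g., [9], Section 2), "polynomial in the output size" allows polynomial dependence on the input size too.

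## 3. Error bounds

Let $(x^0,\theta^0),\dots,(x^m,\theta^m)$ be optimal pairs, and put

$$M\triangleq\begin{bmatrix}1&\cdots&1\\ \theta^0&\cdots&\theta^m\end{bmatrix},\qquad X\triangleq[x^0\ \cdots\ x^m].\tag{1}$$

Suppose that $M$ is nonsingular. Then the $\theta^k$ are the vertices of a full-dimensional simplex $T$, with barycentric coordinates $\mu(\theta)\triangleq M^{-1}\left[\begin{smallmatrix}1\\ \theta\end{smallmatrix}\right]$. Thus $T$ is given by $\mu(\theta)\ge0$, and its interior by $\mu(\theta)>0$. Define the affine interpolants

$$\hat x_T(\theta)\triangleq\sum_{k=0}^m\mu_k(\theta)\,x^k,\qquad \bar V_T(\theta)\triangleq\sum_{k=0}^m\mu_k(\theta)\,f(x^k,\theta^k),$$

and the convex program

$$\gamma\triangleq\max_{x,\theta}\ \{\bar V_T(\theta)-f(x,\theta):\ (x,\theta)\in C,\ \mu(\theta)\ge0\}.\tag{2}$$

**Proposition 3.1.** *Let $(\bar x,\bar\theta)$ solve (2). Then $(\bar x,\bar\theta)$ is an optimal pair. Moreover, for every $\theta\in T$ the vector $\hat x_T(\theta)$ is feasible for $(CP_\theta)$, and*

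$$V^*(\theta)\le f(\hat x_T(\theta),\theta)\le\bar V_T(\theta)\le V^*(\theta)+\gamma.\tag{3}$$

**Proof:** With $\theta=\bar\theta$ fixed, (2) minimizes $f(x,\bar\theta)$ over the feasible $x$, which gives the first claim. The point $(\hat x_T(\theta),\theta)$ is the convex combination of the pairs $(x^k,\theta^k)$ with weights $\mu_k(\theta)$. It therefore lies in $C$, which gives feasibility and the first inequality. The second is Jensen's inequality. The third holds because $\bar V_T(\theta)\le f(x,\theta)+\gamma$ for every feasible $x$. □

## 4. The approximate solver

### 4.1. The recursive algorithm

Fix a tolerance $\epsilon\ge0$. The following is Algorithm 4.1 of [1]. Each call receives $m+1$ pairs $(x^k,\theta^k)$ with their objective values. In the first call the pairs are optimal, and the $\theta^k$ are the vertices of a full-dimensional simplex $S$.

**Algorithm 4.1**

1. Form the matrices (1). If $M$ is singular, end this call.
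2. Solve (2), obtaining $\gamma$ and $(\bar x,\bar\theta)$.
3. If $\gamma\le\epsilon$, *return* $T$, encoded as $(M^{-1},X)$.
4. Otherwise *split* $T$: for $k=0,\dots,m$, call the algorithm on the current data with only the $k$th pair changed to $(\bar x,\bar\theta)$.

By the first claim of Proposition 3.1, every call receives optimal pairs. A call is *proper* if it reaches Step 2.

In a split, write $\lambda\triangleq\mu(\bar\theta)\ge0$. The $k$th call replaces column $k$ of $M$ by $M\lambda$, which multiplies the determinant by $\lambda_k$. Hence

$$\text{the $k$th call is proper}\iff\lambda_k>0.\tag{4}$$

### 4.2. Complexity and correctness

Part (a) below is Lemma 4.2 and Theorem 4.1 of [1]. Parts (b) and (c) are the properties of the output listed in Section 4.1 of [1].

**Theorem 4.1.** *Suppose that Algorithm 4.1 stops, having returned $L$ simplices.*

*(a) It has solved at most $2L-1$ convex programs. Its running time is*

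$$O\big(L\,\mathbf{cp}[n+m,\ p,\ q+m+1]\big),$$

*which is polynomial in the output size if $\mathbf{cp}$ is a polynomial.*

*(b) The returned simplices have union $S$ and pairwise disjoint interiors.*

*(c) For each returned simplex $T$ and each $\theta\in T$, the vector $\hat x_T(\theta)$ is feasible for $(CP_\theta)$, and*

$$0\le f(\hat x_T(\theta),\theta)-V^*(\theta)\le\epsilon.$$

*This error is zero at the vertices of $T$.*

**Proof:** (a) Consider a split. At a vertex $\theta^k$, the objective of (2) is $V^*(\theta^k)-f(x,\theta^k)\le0<\gamma$. So $\bar\theta$ is not a vertex, and $\lambda$ has at least two positive entries. By (4), the split issues at least two proper calls.

Let $s$ be the number of splits. Every proper call either splits or returns, so there are $s+L$ proper calls. All but the first are issued by splits, whence

$$s+L-1\ge2s.$$

Thus $s+L\le2L-1$. Each proper call solves one program (2), which has the stated dimensions.

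(b) It suffices to show that the simplices $T_k$ of the proper calls issued by one split partition $T$. Clearly $T_k\subseteq T$. For $\theta\in T$, $\mu=\mu(\theta)$ and $\lambda_k>0$, the identity

$$\theta=\frac{\mu_k}{\lambda_k}\,\bar\theta+\sum_{i\ne k}\Big(\mu_i-\frac{\mu_k}{\lambda_k}\lambda_i\Big)\theta^i$$

displays the barycentric coordinates of $\theta$ in $T_k$. They are nonnegative when $k$ minimizes $\mu_i/\lambda_i$ over $\{i:\lambda_i>0\}$, so the $T_k$ cover $T$. They are all positive only if $k$ is the unique minimizer, so the interiors are disjoint.

(c) Apply Proposition 3.1 with $\gamma\le\epsilon$, and note that $\hat x_T(\theta^k)=x^k$. □

*Remark 4.1.* The work outside the oracle is also polynomial. Including the improper ones, there are $1+(m+1)s\le(m+1)L$ calls, each using $O(m^3+mn)$ arithmetic operations.

*Remark 4.2.* The general solver of [1] starts from $N$ simplices. If all $N$ runs stop and return $L$ simplices in total, summing (a) bounds the number of programs (2) by $2L-N$. Also, the count and parts (b) and (c) use nothing about $C$ beyond convexity. They therefore hold with linear matrix inequality constraints.

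## 5. Termination

The bound of [1] refers to the number of simplices in the final output, so it presupposes that the run stops. We show that this does not follow from the other assumptions, and then give a sufficient condition.

### 5.1. A run that does not stop

Let $\epsilon\le1$, $n=1$ and $m=2$, and consider

$$\min_x\ \{\theta_1^2-x:\ x^2-\theta_2\le0\}.$$

For $\theta_2\ge0$ the unique optimizer is $\sqrt{\theta_2}$, and $V^*(\theta)=\theta_1^2-\sqrt{\theta_2}$.

For $h>0$, let $T(h)$ have vertices $\theta^0=(0,h^2)$, $\theta^1=(-1,0)$ and $\theta^2=(1,0)$. Then $\bar V_{T(h)}(\theta)=1-(1+h)\theta_2/h^2$. On the feasible set of (2), the objective satisfies

$$1-\frac{1+h}{h^2}\,\theta_2-\theta_1^2+x\ \le\ 1+x-\frac{1+h}{h^2}\,x^2,$$

with equality exactly when $\theta=(0,x^2)$. The right-hand side has the unique maximizer

$$x=\tilde h\triangleq\frac{h^2}{2(1+h)}\in(0,h).$$

Since $(0,\tilde h^2)\in T(h)$, we obtain $\bar\theta=(0,\tilde h^2)$ and $\gamma=1+\tilde h/2>\epsilon$. Thus $T(h)$ is split, and its first recursive call is on $T(\tilde h)$. Started on $S=T(1)$, the algorithm runs forever and never returns a simplex.

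### 5.2. Lipschitz value functions

In the example, $V^*$ is continuous on $S$ but has unbounded slope. A bound on the slope restores termination. Norms below are Euclidean, and $\Delta$ is the diameter of $S$.

**Proposition 5.1.** *Let $\epsilon>0$. Suppose that $(CP_\theta)$ has an optimizer for every $\theta\in S$, and that $V^*$ is Lipschitz on $S$ with constant $K>0$. Then Algorithm 4.1 stops, and every chain of nested proper calls has at most $(m+1)(1+4K\Delta/\epsilon)^m$ members.*

**Proof:** Each program (2) has a solution, since $\bar V_T-V^*$ is continuous on the compact set $T$ and optimizers exist.

Consider a split of $T$ and an index $k$ with $\lambda_k>0$. For $\theta\in T$, the point

$$\eta\triangleq\bar\theta+\lambda_k(\theta-\theta^k)=\lambda_k\theta+\sum_{i\ne k}\lambda_i\theta^i$$

lies in $T$. By Proposition 3.1, $\bar\theta$ maximizes $\bar V_T-V^*$ on $T$. Therefore

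$$\lambda_k\big(\bar V_T(\theta)-V^*(\theta^k)\big)=\bar V_T(\eta)-\bar V_T(\bar\theta)\le V^*(\eta)-V^*(\bar\theta)\le K\lambda_k\|\theta-\theta^k\|.$$

Dividing by $\lambda_k$ and using the Lipschitz condition again gives

$$\bar V_T(\theta)-V^*(\theta)\le2K\|\theta-\theta^k\|\qquad(\theta\in T).\tag{5}$$

Now let $U$ be $T$ or a descendant of $T$, and suppose that $U$ is split at $w$. By (3), $\bar V_U=V^*\le\bar V_T$ at the vertices of $U$, so $\bar V_U\le\bar V_T$ on $U$. With (5), this yields

$$\epsilon<\bar V_U(w)-V^*(w)\le2K\|w-\theta^k\|.$$

Consequently, along a chain of nested proper calls, the points that successively occupy position $k$ are pairwise more than $\epsilon/(2K)$ apart.

We finish with the standard packing estimate. Balls of radius $r=\epsilon/(4K)$ around these points are disjoint and lie in one ball of radius $\Delta+r$. Comparing volumes, there are at most $(1+\Delta/r)^m$ such points. Each step of the chain changes one of the $m+1$ positions, which gives the stated bound. The recursion thus has bounded depth and finite branching, so it is finite. □

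*Remark 5.1.* The Lipschitz condition holds whenever $V^*$ is finite on a neighborhood of $S$. Indeed, $V^*$ is convex, being a partial infimum of a convex function, and a finite convex function on an open convex set is Lipschitz on compact subsets ([10], Theorems 5.7 and 10.4).

## 6. Conclusions

For runs that stop, the complexity bound of Bemporad and Filippi follows from one double count, because a split point is never a vertex. Correctness follows from Jensen's inequality and a ratio test. Termination can fail even for a quadratically constrained program with one variable and two parameters. It holds for every positive tolerance when optimizers exist and the value function is Lipschitz on the initial simplex.
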